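# The Price of Truncation: Unsymmetry, Work and Conditioning in Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia showed that the incomplete orthogonalization method IOM(q) can generate an ill-conditioned basis even for a nearly symmetric matrix. We ask how much work near symmetry can save when the recurrence and all its coefficients may be chosen freely. We assume exact arithmetic, $\|A\|\le1$, $\|A-A^H\|\le\varepsilon\le1$, and a fixed lower bound $\theta\le1/13$ on the subdiagonal entries of Arnoldi's matrix. Work is counted in vector updates, and scalars are free. Let $s\ge11m$ updates be spent on an $m$-dimensional Krylov subspace, and put $L=m^2/s$. For $L\ge C\log m$, the best attainable condition number of a basis lies, in the worst case, between $1+\varepsilon e^{cL}$ and $1+\varepsilon e^{CL\log L}$. For $L\ge C\log(m/\varepsilon)$, the best factor within which the GMRES residual norm can be followed at every step is $e^{\Theta(L)}$ in the worst case. For $e^{-cm}\le\varepsilon\le m^{-2}$, keeping either quantity at most 2 takes $\Theta(m^2/\log(1/\varepsilon))$ updates, and periodic reorthogonalization attains this order.

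**Key words.** IOM(q), Krylov subspace, short recurrence, nearly symmetric, condition number, lower bound, reorthogonalization

**AMS subject classifications.** 65F10, 65F25, 68Q17

## 1 Introduction

Let $Ax=b$ be a large unsymmetric linear system. FOM [15] and GMRES [16] approximate its solution from an orthonormal basis of a Krylov subspace, which takes about $m^2/2$ vector updates for $m$ steps. Saad's IOM(q) [15] orthogonalizes against only the last $q$ vectors and takes about $qm$ updates.

Jia [11] bounded the loss of orthogonality in IOM(q) by $\|A-A^H\|$ times an amplification factor. He gave a nearly symmetric example in which small subdiagonal entries destroy the basis. He closed by calling for a different cheap process that would keep the basis well conditioned and behave like FOM.

Earlier work does not decide whether such a process exists. Faber and Manteuffel [6] showed that short recurrences give exact orthogonality only for special matrices; see [1] for multiple recurrences. Greenbaum [9, Chapter 6] discusses the corresponding question for near-optimal approximations. Exponential ill-conditioning is known for particular bases, such as the monomial basis of a symmetric matrix [2]. Nakatsukasa and Tropp [12] report that they know no fast, universal construction of a Krylov basis with full numerical rank. Güttel and Simunec [10] select adaptively the vectors to be projected out, and analyze the effect of appending one vector. The complexity bounds of [5] count matrix–vector products, which truncation does not reduce.

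We ask a quantitative question that seems not to have been considered: *for a given unsymmetry and a given number of updates, what is the best that any choice of recurrence and coefficients can do?* We present two main results, both in exact arithmetic and in the model of Section 2.

The first is a lower bound. For large $m$ there are matrices with unsymmetry at most $\varepsilon$, a well-conditioned positive definite symmetric part and no small subdiagonal entries, with the following property. Every process with $q$ updates per step on average gives a condition number of at least $1+\varepsilon e^{cm/q}$, provided $q\le cm/\log m$. If $q\le cm/\log(m/\varepsilon)$, its residual also exceeds that of GMRES by a factor $e^{cm/q}$ at some step.

The second result is that these exponents are correct when no small subdiagonal entry occurs. For residuals this holds up to a constant factor, and for bases up to a factor of order $\log(m/q)$.

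Section 2 defines the model. Sections 3 and 4 prove the lower and upper bounds, Section 5 combines them, and Section 6 contains concluding remarks.

## 2 Processes and their cost

We use the 2-norm and write $\kappa(V)=\sigma_{\max}(V)/\sigma_{\min}(V)$. Let $v$ be the initial residual, scaled so that $\|v\|=1$, and let $\mathcal K_k=\mathrm{span}\{v,Av,\dots,A^{k-1}v\}$, with orthogonal projector $\pi_k$. Throughout, $m\ge2$ and $0<\varepsilon\le1$.

Arnoldi's process gives an orthonormal basis $Z_m=(z_1,\dots,z_m)$ of $\mathcal K_m$ with
$$AZ_m=Z_mH_m+fe_m^H,\qquad f\in\mathcal K_{m+1}. \tag{1}$$
Here $H_m$ is upper Hessenberg, with positive subdiagonal entries $\beta_1,\dots,\beta_{m-1}$.

Fix $0<\theta\le1/13$. Let $\mathcal A(m,\varepsilon)$ be the class of pairs $(A,v)$, of any order $N\ge m$, such that
$$\|A\|\le1,\qquad \|A-A^H\|\le\varepsilon,\qquad \beta_1,\dots,\beta_{m-1}\ge\theta .$$
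This is a method-independent form of two working assumptions of [11, Section 4]: near symmetry and no small subdiagonal entries.

**Definition 1.** A *process with $s$ updates* is a sequence
$$w_0=v,\qquad w_k=\alpha_kA^{\chi_k}w_{i_k}+\alpha_k'w_{j_k},\quad k=1,\dots,s,$$
where $0\le i_k,j_k<k$, $\chi_k\in\{0,1\}$ and $\alpha_k,\alpha'_k\in\mathbb C$. A family of vectors *has cost at most $s$* if all its members occur in one such process.

The indices and scalars may depend on $A$ and $v$ in any way. Inner products, sketches and storage are therefore free. A basis generated by
$$h_{i+1,i}v_{i+1}=Av_i-\sum_jh_{ji}v_j,$$
with at most $q\ge1$ terms in each sum, has cost at most $qm$. This covers IOM(q), Newton and Chebyshev bases, the process of [10], and the right vectors of the two-sided Lanczos process. The model excludes products with $A^H$ and entrywise operations as ways of forming the vectors themselves.

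Let $\gamma_k=\min_{x\in\mathcal K_k}\|v-Ax\|$ be the GMRES residual norm. We study
$$\mathcal C(m,s,\varepsilon)=\sup\ \inf_V\ \kappa(V),\qquad
\mathcal R(m,s,\varepsilon)=\sup\ \inf_{(x_k)}\ \max_{1\le k<m}\frac{\|v-Ax_k\|}{\gamma_k}.$$
The suprema are over $\mathcal A(m,\varepsilon)$. The infima are over bases $V$ of $\mathcal K_m$, and over sequences $x_k\in\mathcal K_k$, of cost at most $s$. Both quantities are nonincreasing in $s$. We always write
$$L=m^2/s .$$

We record three facts. First, by Horner's rule every vector of $\mathcal K_{k+1}$, $k\ge1$, has cost at most $k$.

Second, $\gamma_k/\gamma_{k-1}$ is the sine of the $k$th Givens rotation in GMRES [16]. This sine is $\beta_k$ divided by the modulus of a diagonal entry of the triangular factor, and that modulus is at most $\|A\|$. Hence
$$\gamma_k\ge\theta\gamma_{k-1},\qquad 1\le k<m. \tag{2}$$

Third, let $s\ge m$ and $p=\lceil L\rceil$. Form the GMRES iterates of steps $0,p,2p,\dots$ by Horner's rule, and reuse the latest one at the other steps. This costs at most $1+(m-1)^2/p\le s$ updates. By (2),
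$$\mathcal R(m,s,\varepsilon)\le\theta^{-L}. \tag{3}$$

## 3 Lower bounds

We construct a symmetric tridiagonal matrix $J$ with many nearly equal eigenvalues. A large family of matrices $X$ nearly commutes with $J$, so that $(I+X)^{-1}J(I+X)$ is nearly symmetric. We then show that the scalars of a successful process determine many entries of $X$, and that a short process has too few scalars for this.

In this section $N\ge m$, $s\ge m$ and $L\ge10^8$. Put
$$n=\lfloor10^{-8}L\rfloor,\qquad t=20n,\qquad \ell=4t,\qquad \nu=\lfloor m/(7\ell)\rfloor .$$
Since $\ell\le10^{-6}L\le10^{-6}m$, we have
$$3\ell(2\nu+1)\le m,\qquad 2560\,s\le\frac{m^2}{64\ell}\le\ell\nu^2\le\frac{m^2}{49}. \tag{4}$$

Let $T$ be the symmetric tridiagonal matrix of order $3\ell$ with off-diagonal entries 1, whose diagonal consists of $\ell$ tens, $\ell$ fours and $\ell$ tens. Let $\lambda_1\le\dots\le\lambda_{3\ell}$ be its eigenvalues, with real orthonormal eigenvectors $u_a$.

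**Lemma 1.**

1. *If $a\le\ell$, then $2\le\lambda_a\le6$ and $|u_a(1)|,|u_a(3\ell)|\le3^{-\ell}$.*
2. *If $a>\ell$, then $|u_a(k)|\le2^{-t}$ for $\ell+t<k\le\ell+3t$.*

*Proof.* By Gerschgorin's theorem, the spectrum of $T$ lies in $[2,12]$, that of its middle block lies in $[2,6]$, and that of the complementary principal submatrix lies in $[8,12]$. Interlacing gives $\lambda_\ell\le6$ and $\lambda_{\ell+1}\ge8$.

For $a\le\ell$ and $1\le k\le\ell$ we have $|u_a(k+1)|\ge4|u_a(k)|-|u_a(k-1)|$, where $u_a(0)=0$. By induction $|u_a(k+1)|\ge3|u_a(k)|$, so $|u_a(1)|\le3^{-\ell}$. The other end is treated in the same way.

For $a>\ell$ and $k$ in the middle block we have $4|u_a(k)|\le|u_a(k-1)|+|u_a(k+1)|$. So one neighbouring entry has at least twice the modulus. Repeating this $t$ times proves Part 2. □

Let $J$ be the $N\times N$ symmetric tridiagonal matrix with off-diagonal entries 1 whose diagonal repeats that of $T$ periodically. Its spectrum lies in $[2,12]$. We call the positions $3\ell(i-1)+1,\dots,3\ell i$ *cell $i$*. Cells $1,\dots,\nu$ are the *left* cells, and cells $\nu+2,\dots,2\nu+1$ are the *right* cells.

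Let $u_{ai}\in\mathbb R^N$ equal $u_a$ on cell $i$ and vanish elsewhere. For $a\le\ell$,
$$Ju_{ai}=\lambda_au_{ai}+\rho_{ai},\qquad\|\rho_{ai}\|\le\sqrt2\,3^{-\ell}, \tag{5}$$
where $\rho_{ai}$ is supported on the positions adjacent to cell $i$.

Put $M=m^4$ and $\eta=2\varepsilon\,3^\ell m^{-6}$. Given numbers $\xi_{aij}\in\{\eta,2\eta,\dots,M\eta\}$, define
$$X=\sum_{a\le\ell}\ \sum_{i\ \rm left}\ \sum_{j\ \rm right}\xi_{aij}\,u_{ai}u_{aj}^T,\qquad
B=(I-X)J(I+X),\qquad A=\frac{B}{13},\qquad v=e_1. \tag{6}$$

**Lemma 2.** *For every $\xi$, the matrix $A$ is real upper Hessenberg with subdiagonal entries $1/13$, and $(A,v)\in\mathcal A(m,\varepsilon)$. The eigenvalues of $(A+A^T)/2$ lie in $[1/13,1]$, and*
$$\tfrac1{13}\gamma_{k-1}\le\gamma_k\le\tfrac67\gamma_{k-1},\qquad1\le k<m. \tag{7}$$

*Proof.* A whole cell separates the left cells from the right ones, so $X^2=XJX=0$. Thus $B=J+E$, where
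$$E=JX-XJ=\sum\xi_{aij}\,(\rho_{ai}u_{aj}^T-u_{ai}\rho_{aj}^T).$$
The nonzero entries of $E$ have row index at most $3\ell\nu+1$ and column index at least $3\ell(\nu+1)$. By (4) and (5),
$$\|E\|\le2\sqrt2\,3^{-\ell}\,\ell\nu^2M\eta\le\varepsilon .$$
The assertions about $A$ follow. Finally, (7) follows from (2) with $\theta=1/13$ and from $\|I-B/7\|\le6/7$. □

In particular $\mathcal K_k=\mathrm{span}\{e_1,\dots,e_k\}$.

For $a\le\ell$, let $P_a$ have the columns $u_{ai}$ with $i$ left. Given a set $I_a$ of right cells, let $Q_a$ have the columns $u_{aj}$ with $j\in I_a$. We say that a matrix $V$ with distinct columns *exposes* $\xi$ if there are sets $I_1,\dots,I_\ell$ with $\sum_a|I_a|\ge\ell\nu/160$ such that, whenever $I_a\ne\emptyset$,
$$Q_a^TV\ \text{has full row rank}\quad\text{and}\quad\|P_a^TV\,(Q_a^TV)^+\|<\eta/2 . \tag{8}$$

We use the following theorem of Warren [21]. *If $k\ge r$, then $k$ real polynomials of degree at most $D$ in $r$ variables take at most $(4eDk/r)^r$ sign vectors in $\{-1,1\}^k$.* Warren applied it to lower bounds in nonlinear approximation. Counting the parameters of a linear computation is likewise classical; see, e.g., [20].

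**Lemma 3.** *There is a choice of $\xi$ that is not exposed by any matrix of cost at most $2s$ for the pair (6).*

*Proof.* Choose the $\xi_{aij}$ independently and uniformly, and put $\sigma=2s$. The *pattern* of a process consists of all the $i_k,j_k,\chi_k$ and the set of indices of the columns of $V$. The order of the columns does not affect (8). There are at most $(2\sigma^2)^\sigma2^{\sigma+1}\le(8\sigma^2)^\sigma$ patterns, and at most $2^{\ell\nu}\le2^\sigma$ systems of sets $I_a$.

Fix a pattern and an admissible system of sets. By (4), there are at least $\ell\nu^2/160\ge8\sigma$ triples $(a,i,j)$ with $j\in I_a$. Mark $8\sigma$ of them, and condition on all the unmarked coordinates of $\xi$.

Let $Y$ be the output of the process applied, with the same scalars, to $(J/13,e_1)$. Its entries are polynomials of degree at most $\sigma$ in the $4\sigma$ real and imaginary parts of the scalars. These polynomials do not depend on $\xi$. Since $(I+X)^{-1}=I-X$ and $Xe_1=0$, induction on the updates gives
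$$V=(I-X)Y .$$

Let $\hat Q_a$ have the columns $u_{aj}$ for the right cells $j\notin I_a$. Split the matrix $(\xi_{aij})_{i,j}$ by columns into $\Xi_a$, for $j\in I_a$, and $\hat\Xi_a$, for $j\notin I_a$. Then
$$Q_a^TV=Q_a^TY,\qquad P_a^TV=P_a^TY-\Xi_aQ_a^TY-\hat\Xi_a\hat Q_a^TY .$$
If (8) holds, it follows that
$$\big\|\,(P_a^TY-\hat\Xi_a\hat Q_a^TY)(Q_a^TY)^+-\Xi_a\big\|<\eta/2. \tag{9}$$

The first term in (9) involves no marked coordinate. Write $F=Q_a^TY$, so that $F^+=F^H\mathrm{adj}(FF^H)/\det(FF^H)$. The real part of each entry of that term is then a quotient $g/h$ of fixed real polynomials of degree at most $2\sigma m$, with $h=\det(FF^H)>0$.

For each marked triple, take the corresponding $g,h$ and form the $M$ polynomials
$$g-(k-\tfrac12)\eta h,\qquad k=1,\dots,M .$$
Evaluate them at scalars for which (8) holds. By (9), the $k$th polynomial is positive if $k\eta\le\xi_{aij}$ and negative otherwise. So the signs of all these $8\sigma M$ polynomials determine the marked coordinates. By Warren's theorem, such scalars exist for at most $(16e\sigma mM)^{4\sigma}$ of the $M^{8\sigma}$ possible values of these coordinates.

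Summing over patterns and sets, the probability that $\xi$ can be exposed is at most
$$\Big[16\sigma^2\Big(\frac{16e\sigma m}{M}\Big)^4\Big]^\sigma=\big[16(16e)^4(2/L)^6\big]^\sigma<1 .\qquad\square$$

We can now prove the first main result.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge m$, $s\ge m$ and $L\ge C_0\log m$. Then there is a real pair $(A,v)\in\mathcal A(m,\varepsilon)$ of order $N$, with the properties in Lemma 2, such that:*

1. *Every basis $V$ of $\mathcal K_m$ of cost at most $s$ satisfies $\kappa(V)\ge1+\varepsilon e^{c_0L}$.*
2. *If moreover $L\ge C_0\log(m/\varepsilon)$, then every sequence $x_k\in\mathcal K_k$, $1\le k<m$, of cost at most $s$ satisfies $\|v-Ax_k\|\ge e^{c_0L}\gamma_k$ for some $k$.*

*Proof.* Take $C_0$ large enough that $L\ge10^8$, and take $\xi$ from Lemma 3. Note that $\ell\ge n\ge10^{-8}L/2$.

*Part 1.* Put $\kappa=\kappa(V)$, and let every $I_a$ contain all the right cells. The columns of $(P_a,Q_a)$ are orthonormal and lie in $\mathcal K_m$. Hence a positive multiple $S$ of $(P_a,Q_a)^TVV^H(P_a,Q_a)$ has its spectrum in $[1/\kappa,\kappa]$. In block form,
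$$P_a^TV(Q_a^TV)^+=S_{12}S_{22}^{-1}.$$

We use the argument of the Kantorovich inequality. Given $y\neq0$, let $x=\binom{0}{S_{22}^{-1}y}$, so that $Sx=\binom{S_{12}S_{22}^{-1}y}{y}$. Since $(\kappa I-S)(S-\kappa^{-1}I)$ is positive semidefinite,
$$2\|x\|\|Sx\|\le\|x\|^2+\|Sx\|^2\le(\kappa+\kappa^{-1})\,x^HSx\le(\kappa+\kappa^{-1})\|x\|\|y\| .$$
Therefore
$$\|S_{12}S_{22}^{-1}\|\le(\kappa-\kappa^{-1})/2\le\kappa-1 .$$
As $V$ does not expose $\xi$, we obtain $\kappa-1\ge\eta/2=\varepsilon3^\ell m^{-6}$. This proves Part 1 for small $c_0$ and large $C_0$.

*Part 2.* For each right cell $j$, put
$$k_j=3\ell(j-1)+\ell+2t,\qquad r_j=v-Ax_{k_j},\qquad y_j=r_j/\|r_j\| .$$
The vector $y_j$ vanishes beyond position $k_j+1$, which is in the middle of cell $j$. Let
$$D_j=\{a\le\ell:\ |u_{aj}^Ty_j|>2^{-t}\}.$$

*Step 1: some $D_j$ has fewer than $n$ elements.* Suppose that $|D_j|\ge n$ for all $j$, and let $V$ have the columns $y_j$. These are distinct, because cell $j$ is the last cell on which $y_j$ is nonzero. Their cost is at most $s+\nu\le2s$.

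For each $a\le\ell$, the $\nu\times\nu$ matrix $F_a=(u_{aj}^Ty_{j'})_{j,j'}$ is upper triangular, and its columns have norm at most 1. Let $\nu_a$ be the number of its diagonal entries with modulus above $2^{-t}$. Then $\sum_a\nu_a\ge n\nu$.

Among the square submatrices $G$ of $F_a$, including the empty one with determinant 1, choose one that maximizes $4^{tr}|\det G|$, where $r$ is the order of $G$. The principal submatrix on the large diagonal entries shows that the maximum is at least $2^{t\nu_a}$. Hadamard's inequality gives $|\det G|\le1$, so $r\ge\nu_a/2$. By maximality and the cofactor formula, the entries of $G^{-1}$ have modulus at most $4^t$.

Let $I_a$ be the set of rows of $G$. Then $\sum_a|I_a|\ge n\nu/2=\ell\nu/160$. When $I_a\neq\emptyset$, the matrix $Q_a^TV$ has full row rank, and
$$\|P_a^TV(Q_a^TV)^+\|\le\|V\|\,\|G^{-1}\|\le m^22^{\ell/2}.$$
For large $C_0$ we have $2^\ell\ge m^8/\varepsilon$, which makes the last bound less than $\eta/2$. Thus $V$ exposes $\xi$, a contradiction.

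*Step 2: the corresponding residual is large.* Fix $j$ with $|D_j|<n$, and put
$$k=k_j,\qquad g(\lambda)=\prod_{a\in D_j}(1-\lambda/\lambda_a),\qquad w=g(B)y_j\in\mathcal K_{k+n}.$$
Each factor of $g$ has norm at most 6 at $B$, and modulus at most 6 on $[2,6]$. In particular $\|w\|\le6^n$.

For $a\le\ell$ we have $u_{aj}^TE=0$, and hence $u_{aj}^TB=\lambda_au_{aj}^T+\rho_{aj}^T$. Applying this to one factor at a time gives
$$\|u_{aj}^Tg(B)-g(\lambda_a)u_{aj}^T\|\le n6^n3^{-\ell}\le6^n2^{-t}.$$
Either $g(\lambda_a)=0$ or $|u_{aj}^Ty_j|\le2^{-t}$. Therefore
$$|u_{aj}^Tw|\le2\cdot6^n2^{-t}\qquad\text{for all }a\le\ell. \tag{10}$$

Write $w=w'+w''$, where $w'\in\mathcal K_{k-t}$ contains the first $k-t$ entries. Then $w''$ is supported on the positions of cell $j$ covered by Part 2 of Lemma 1. Expand the restriction of $w$ to cell $j$ in the vectors $u_{aj}$. Use (10) for $a\le\ell$ and Lemma 1 for $a>\ell$. This bounds each entry of $w''$ by $4\ell\,6^n2^{-t}$, so
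$$\|w''\|\le4\ell^2\,6^n2^{-t}.$$

Define a linear functional on $\mathcal K_m$ by $\psi(p(A)v)=p(0)$ for $\deg p<m$. By the definition of $\gamma_i$, its norm on $\mathcal K_{i+1}$ is $1/\gamma_i$. Since $g(0)=1$, we have $\psi(w)=1/\|r_j\|$. Using (7) and $t=20n$, we get
$$\frac{\gamma_k}{\|r_j\|}\le\frac{\gamma_k\|w'\|}{\gamma_{k-t-1}}+\frac{\gamma_k\|w''\|}{\gamma_{k+n-1}}
\le6^n\Big(\frac67\Big)^{t}+4\ell^2\,78^n\,2^{-t}\le5m^2e^{-n}.$$
This is at most $e^{-c_0L}$ for small $c_0$ and large $C_0$. □

**Remarks.**

1. For a process with $q$ updates per step, $s=qm$ and $L=m/q$. The matrix depends on $m$, $s$ and $\varepsilon$, but the same matrix defeats all processes of that cost, including randomized ones.
2. Like the $7\times7$ example of [11], the matrix is a symmetric tridiagonal matrix plus a small upper right block. Here, however, no subdiagonal entry is small.
3. An ill-conditioned basis need not slow down a solver [19], which is why Part 2 needs its own proof. By (7) and the relation between FOM and GMRES [3], the FOM residual norms for our matrix are at most $2\gamma_k$. So Part 2 also holds, up to a factor 2, with FOM in place of GMRES.
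4. Part 2 concerns the whole sequence of iterates, since any single iterate has cost at most $m$. By (7), it amounts to a delay of at least order $L$ steps. It does not assert divergence.

## 4 Upper bounds

For small $\varepsilon$ we can treat the unsymmetry as one treats rounding errors in the symmetric Lanczos process. The following algorithm is Grcar's periodic reorthogonalization [8], used in this way. The role of the orthogonality level $\sqrt\varepsilon$ is familiar from [8, 18].

**Algorithm 1.** IOM(2) with periodic reorthogonalization

1. Choose a period $p$ with $2\le p\le m$. Set $v_0=0$ and $v_1=v$.
2. For $i=1,\dots,m-1$, let $V_i=(v_1,\dots,v_i)$ and $v_{i+1}=w/\|w\|$, where
$$w=\begin{cases}(I-V_iV_i^H)^2Av_i,& \text{if } p\text{ divides }i\text{ or }i+1\quad(\text{long step}),\\ (I-v_iv_i^H-v_{i-1}v_{i-1}^H)Av_i,&\text{otherwise}\quad(\text{short step}).\end{cases}$$
3. Write Step 2 as $AV_k=V_{k+1}\bar H_k$. For $k<m$, set $x_k=V_ky_k$, where $y_k$ minimizes $\|e_1-\bar H_ky\|$.

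Step 3 gives the quasi-minimal residual iterates of [7, 17].

**Theorem 2.** *Let $(A,v)\in\mathcal A(m,\varepsilon)$ and $\Gamma=12/\theta$, and assume that $m\varepsilon\Gamma^{2p}\le1$. Then Algorithm 1 does not break down. It uses at most $11m^2/p$ updates and $O(m^2/p)$ inner products, and*
$$\max_{k<m}\frac{\|v-Ax_k\|}{\gamma_k}\le\kappa(V_m)\le1+\sqrt m\,\varepsilon\Gamma^p\le1+\sqrt\varepsilon .$$

*Proof.* By induction, $v_i\in\mathcal K_i$ and $c_i=z_i^Hv_i>0$, because $z_{i+1}^Hw=\beta_ic_i$. Hence there is no breakdown.

Put $z_0=0$ and $\delta_i=\|v_i-z_i\|$. We show by induction that $\delta_{i+1}\le\varepsilon\Gamma$ after a long step, and that $\delta_{i+1}\le\varepsilon\Gamma^{j+1}$ after the $j$th consecutive short step. Since $j\le p-2$, these bounds imply
$$\|V_i-Z_i\|\le\delta:=\sqrt m\,\varepsilon\Gamma^{p-1}\le\sqrt\varepsilon/12. \tag{11}$$
We use the inequality $\big\|w/\|w\|-z\big\|\le2\|w-\beta z\|/\beta$, valid for unit $z$ and $\beta>0$.

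Consider a short step. We have
$$(I-z_iz_i^H-z_{i-1}z_{i-1}^H)Az_i=\beta_iz_{i+1}+\pi_{i-2}(A-A^H)z_i,$$
because $\pi_{i-2}A^Hz_i=0$; here $\pi_k=0$ for $k\le0$. Comparing this vector with $w$ gives
$$\delta_{i+1}\le(2/\theta)(\varepsilon+3\delta_i+2\delta_{i-1}).$$
Every run of short steps starts at $i=1$ or follows two long steps. So at its $j$th step $\delta_i,\delta_{i-1}\le\varepsilon\Gamma^j$, and the claimed bound follows.

In a long step,
$$w=\beta_ic_iz_{i+1}+(\pi_i-V_iV_i^H)^2Av_i .$$
By (11), $c_i\ge1/2$ and $\|\pi_i-V_iV_i^H\|\le3\delta\le\sqrt\varepsilon$. Thus $\delta_{i+1}\le4\varepsilon/\theta\le\varepsilon\Gamma$, which completes the induction.

It follows that $\kappa(V_m)\le(1+\delta)/(1-\delta)\le1+3\delta$, which gives the stated bound. The residual bound follows from $v-AV_ky=V_{k+1}(e_1-\bar H_ky)$.

There are at most $2m/p$ long steps. So Step 2 takes at most $2m+4m^2/p$ updates, and a number of inner products of the same order. For Step 3, let $(r_{ji})$ be the triangular factor of $\bar H_{m-1}$ obtained by Givens rotations. As in [17], form
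$$d_i=\Big(v_i-\sum_{j<i}r_{ji}d_j\Big)\Big/r_{ii}.$$
Then $x_i$ is $x_{i-1}$ plus a multiple of $d_i$. For a short step, $r_{ji}=0$ when $j<i-2$. So Step 3 takes at most $3m+2m^2/p$ updates. The total is at most $5m+6m^2/p\le11m^2/p$. □

For larger $\varepsilon$ we use several short Krylov sequences with random starting vectors in $\mathcal K_m$. Random block Krylov matrices of symmetric matrices with separated eigenvalues are studied in [13, 4]. Our $H_m$ may be nonnormal, so we work with its subdiagonal instead. The division of the sphere into parts with separate nets follows a standard method; see, e.g., [14].

Assume that $\|A\|\le1$ and $\beta_1,\dots,\beta_{m-1}\ge\theta$, and put $G=H_m^H$. For a polynomial $g$, let $\|g\|$ be the 2-norm of its coefficients. For $y\in\mathbb C^m$ and $r\le m$, define
$$\mu_r(y)=\sigma_{\min}(y,Gy,\dots,G^{r-1}y)=\min_{\deg g<r,\ \|g\|=1}\|g(G)y\| .$$

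**Lemma 4.** *Let $2\le r\le m$ and $0<\tau\le1/2$. A set of unit vectors $y$ with $\mu_r(y)\le\tau$ and mutual distances at least $2\tau$ has at most $(18/\theta)^{2rm}\tau^{-4r}$ elements.*

*Proof.* Fix $g$ with $\deg g<r$ and $\|g\|=1$, and put $F=g(G)$. Then $\|F\|\le\sqrt r$. Write $g=\alpha g_1g_2$, where $g_1=\prod(z-\zeta)$ over the $k$ roots with $|\zeta|\le2$, and $g_2=\prod(1-z/\zeta)$ over the $k'$ other roots. We have
$$1\le\max_{|z|=1}|g(z)|\le|\alpha|\,3^k(3/2)^{k'},\qquad\|g_2(G)x\|\ge2^{-k'}\|x\| .$$
Hence $\|Fy\|\ge3^{-r}\|g_1(G)y\|$ for all $y$.

The upper right submatrix of $g_1(G)$ of order $m-k$ is triangular, and each of its diagonal entries is a product of $k$ of the $\beta_i$. So the product of the $m-k$ largest singular values of $F$ is at least $(\theta/3)^{rm}$. Consequently
$$\det(\tau^2I+F^HF)\ge\tau^{2r}(\theta/3)^{2rm}.$$

Consider the members of the given set with $\|Fy\|\le2\tau$. The open balls of radius $\tau$ around them are disjoint. They lie in the ellipsoid $\|x\|^2+\tau^{-2}\|Fx\|^2\le7r$, since $9/4+(2+\sqrt r)^2\le7r$. Comparing volumes, there are at most
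$$(7r)^m/\det(\tau^2I+F^HF)$$
such members.

Finally, let $g$ run through a $\tau/\sqrt r$-net of the unit sphere of $\mathbb C^r$ with at most $(9r)^r\tau^{-2r}$ points. Every member of the set satisfies $\|g(G)y\|\le2\tau$ for one of these $g$. The result follows from $(7r)^m(9r)^r\le36^{rm}$. □

**Theorem 3.** *Let $\|A\|\le1$, $\beta_1,\dots,\beta_{m-1}\ge\theta$ and $m\le s\le m^2$. Then $\mathcal K_m$ has a basis $V$ of cost at most $s$ with*
$$\log\kappa(V)\le C\,(L+\log m)\log(2L),$$
*where $C$ depends only on $\theta$. No near symmetry is needed.*

*Proof.* Suppose first that $s/m<16\log_2(16L)$, that is, $m<16L\log_2(16L)$. Take $V=(v,Av,\dots,A^{m-1}v)$. We have $z_{k+1}=p_k(A)v/(\beta_1\cdots\beta_k)$, where $p_k$ is the characteristic polynomial of $H_k$. Its roots lie in the unit disc, so $\|p_k\|\le2^k$. Hence $\kappa(V)\le m(2/\theta)^m$, which suffices.

Otherwise put
$$d=\lfloor s/m\rfloor-9,\qquad h=\lceil\log_2(4m/d)\rceil,\qquad R=2^{h},\qquad \omega=\frac{(\theta/18)^{4m/d}}{100m^3}.$$
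Then $32\le s/(2m)\le d\le m$, and therefore
$$m/d\le2L,\qquad h\le\log_2(16L),\qquad 8h\le d,\qquad4m\le dR<8m,\qquad R\le m .$$
Let $W$ be an $m\times d$ matrix with independent standard complex Gaussian entries. Put
$$K=(W,H_mW,\dots,H_m^{R-1}W).$$
By Markov's inequality, $\|W\|_F\le2m$ with probability at least $3/4$. In that case $\|K\|\le2m^{3/2}$.

For fixed $y$ and $r\le R$ we have $\|K^Hy\|\ge\|W^H(y,\dots,G^{r-1}y)\|_F$. By the singular value decomposition, this is at least $\mu_r(y)$ times the norm of a standard Gaussian vector in $\mathbb C^{dr}$. Each entry of that vector has modulus at most $x$ with probability at most $x^2$. Hence
$$\Pr\big(\|K^Hy\|\le x\big)\le\big(x/\mu_r(y)\big)^{2dr}. \tag{12}$$

Since $\mu_1=1$ on the unit sphere, the sphere is covered by its subsets
$$\mathcal Y_j=\{\mu_{2^j}\ge\omega^j,\ \mu_{2^{j+1}}<\omega^{j+1}\}\quad(0\le j<h),\qquad\mathcal Y_{h}=\{\mu_R\ge\omega^{h}\}.$$
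Put $\tau_j=\omega^{j+1}$ for $j<h$, and $\tau_h=\omega^{2h+2}$. In each $\mathcal Y_j$ choose a maximal subset with mutual distances at least $2\tau_j$. Call one of its points *bad* if $\|K^Hy\|\le5m^{3/2}\tau_j$.

For $j<h$ and $r=2^j$, apply Lemma 4 with $2r$ in place of $r$. By (12) and $8h\le d$, the probability of a bad point is at most
$$(18/\theta)^{4rm}\,\omega^{-dr}\,(25m^3\omega^2)^{dr}=4^{-dr}.$$
For $j=h$ there are at most $(2/\tau_h)^{2m}$ points. Each is bad with probability at most
$$(5m^{3/2}\omega^{h+2})^{2dR}\le\tau_h^{dR}\le\tau_h^{4m}.$$
The total probability of a bad point is thus less than $1/2$.

So there is a $W$ with $\|K\|\le2m^{3/2}$ and no bad point. Every $y\in\mathcal Y_j$ is within $2\tau_j$ of a chosen point. It follows that $\|K^Hy\|\ge m^{3/2}\tau_h$ for all unit $y$.

Choose $m$ columns of $K$ that form a matrix $S$ with maximal $|\det S|$. By Cramer's rule, the entries of $S^{-1}K$ have modulus at most 1, so $\|S^{-1}K\|\le3m$. The basis $V=Z_mS$ therefore satisfies
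$$\kappa(V)\le6m\,\omega^{-2h-2},$$
which is a bound of the stated form.

It remains to count the updates. The vector $f$ in (1) and the columns of $Z_mW$ cost at most $m$ each. Every further column of $Z_mK$ costs one update, since $Z_mH_mx=AZ_mx-(e_m^Hx)f$. The total is at most $(d+1)m+dR\le(d+9)m\le s$. □

## 5 How much work is needed

Combining the two preceding sections gives the second main result.

**Theorem 4.** *There are constants $c,C>0$, depending only on $\theta$, such that the following hold.*

1. *If $s\ge11m$ and $L\ge C\log m$, then*
$$\varepsilon e^{cL}\le\mathcal C(m,s,\varepsilon)-1\le\varepsilon e^{CL\log L}.$$
*The factor $\log L$ can be omitted when $\varepsilon\le e^{-CL}$.*
2. *If $s\ge m$ and $L\ge C\log(m/\varepsilon)$, then*
$$e^{cL}\le\mathcal R(m,s,\varepsilon)\le e^{CL}.$$
3. *Let $e^{-cm}\le\varepsilon\le m^{-2}$ and $2\le K\le1/\varepsilon$. The least $s$ with $\mathcal C\le K$ and the least $s$ with $\mathcal R\le K$ both lie between*
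$$\frac{c\,m^2}{\log(1/\varepsilon)}\qquad\text{and}\qquad\frac{C\,m^2}{\log(1/\varepsilon)}.$$

*Proof.* The lower bounds in Parts 1 and 2 are Theorem 1. The upper bound in Part 2 is (3).

For the upper bound in Part 1, put $p=\lceil11L\rceil\le m$ and $C_1=1+24\log\Gamma$. For $C\ge2$ we have $m\Gamma^{2p}\le e^{C_1L}$. If $\varepsilon\le e^{-C_1L}$, Theorem 2 gives $\mathcal C-1\le\varepsilon e^{C_1L}$. Otherwise $\varepsilon e^{C_1L}>1$, and we may multiply the bound on $\kappa(V)$ from Theorem 3 by this factor.

For Part 3, put $\Lambda=\log(1/\varepsilon)$ and $C_2=\max\{1,2C_0,2/c_0\}$, and take $c\le1/C_2$. Then $s=\lfloor m^2/(C_2\Lambda)\rfloor$ is at least $m$, and $L\ge C_2\Lambda\ge C_0\log(m/\varepsilon)$. Theorem 1 shows that both $\mathcal C$ and $\mathcal R$ exceed $1/\varepsilon$ for this $s$. This gives the lower bound.

For the upper bound, take $p=\lfloor\Lambda/(4\log\Gamma)\rfloor\le m$, so that $m\varepsilon\Gamma^{2p}\le1$. If $p\ge2$, apply Theorem 2. If $p<2$, then $\Lambda<8\log\Gamma$, and it suffices to form the Arnoldi vectors or the GMRES iterates themselves, at a cost of at most $m^2$. □

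## 6 Conclusions and remarks

In the worst case, the amplification of unsymmetry analyzed by Jia belongs to every cheap process, whatever its coefficients. For fixed $\varepsilon$ and large $m$, no process with a bounded number of updates per step can guarantee a polynomially conditioned basis. Nor can it guarantee residuals within a polynomial factor of those of FOM at all steps. In the range of Theorem 4, Part 3, near symmetry reduces the necessary work by a factor of order $\log(1/\varepsilon)$, and periodic reorthogonalization attains this saving.

These results have limits. They concern exact arithmetic and the model of Definition 1. The constants in Section 3 are far from optimized, so Theorem 1 is an asymptotic statement and gives no useful numbers for moderate $m$. Theorem 3 shows that good scalars exist but, unlike Theorem 2, gives no cheap way to find them. We do not know whether the factor $\log L$ in Theorem 4 can always be removed, or whether a banded recurrence can attain the bound of Theorem 3.
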